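\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\F{\mathbb{F}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\conv{\operatorname{conv}}

\title{The Computational Price of Learning with Truncated Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncating the loss is a generic way to learn from heavy-tailed or corrupted data. For a convex loss in $d$ dimensions with second moment at most $\sigma^2$, global minimization of the truncated loss gives excess risk $\widetilde O(\sigma\sqrt{d/n+\rho})$. Here $\rho=\epsilon+\log(1/\delta)/n$ combines the fraction of outliers and the failure probability. The truncated objective is non-convex, and it has been unclear how much of this guarantee SGD, or any efficient method, can keep. We show that the best rate attainable in polynomial time is $\sigma\min\{1,\sqrt{d\rho}\}$, up to an arbitrarily small power of $d$. This is the rate of classical sample splitting. Improving it by a power of $d$ is NP-hard under randomized reductions, and unconditionally requires $\exp(d^{\Omega(1)})$ calls to a convex minimization oracle. The lower bound holds for the hinge loss of a linear model over a polytope with a polynomial-time separation algorithm, even for i.i.d.\ data without outliers. When the domain is an ellipsoid the gap disappears: a gradient method matches the global minimizer under the moment assumption alone.
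\end{abstract}

\section{Introduction}
Let $Z$ be a random example with unknown distribution, let $K\subset\R^d$ be a convex set of models, and let $\ell(w;Z)\ge0$ be a loss that is convex in $w$. From examples $z_1,\dots,z_n$, a learner must find a point of $K$ whose risk $P(w)=\E[\ell(w;Z)]$ is close to the minimum $P(w_*)$. If the loss is heavy-tailed, or if an adversary has replaced a fraction $\epsilon$ of the examples, a few examples can dominate the empirical risk. Xu, Zhu, Yang, Zhang, Jin and Yang~\cite{xu} therefore study the objective
\begin{equation}\label{eq:trunc}
\widehat P_\alpha(w)=\frac1n\sum_{i=1}^n\phi_\alpha(\ell(w;z_i)),
\end{equation}
where $\phi_\alpha$ flattens values above a level $\alpha$. Their basic assumption is that the loss of every model has second moment at most $\sigma^2$. Their motivation is computational. The earlier estimator of Brownlees, Joly and Lugosi~\cite{bjl} has no evident solver, whereas SGD can be run on~\eqref{eq:trunc}. Their general risk bounds, however, concern the global minimizer, which SGD need not find.

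To see what is at stake, compare truncation with an older remedy: split the sample into blocks, minimize the ordinary empirical risk on each block, and select one of the results. Put $\rho=\epsilon+\log(1/\delta)/n$. With probability $1-\delta$, and up to logarithmic factors, the two excess risks are
\begin{equation}\label{eq:rates}
\sigma\sqrt{d/n+\rho}\quad\text{(global truncated minimizer)},\qquad
\sigma\sqrt{d\rho}\quad\text{(splitting)}.
\end{equation}
For a fixed accuracy, truncation needs about $d+\log(1/\delta)$ examples and tolerates a constant fraction of outliers. Splitting needs about $d\log(1/\delta)$ examples and tolerates a fraction $1/d$. This raises three questions: (i) can an efficient algorithm attain the first rate; (ii) if not, can it at least improve on the second; (iii) does the shape of $K$ change the answer? Our results are as follows.

\begin{itemize}
\item We answer (i) and (ii) in the negative. For every $\eta>0$ there is $c>0$ such that no polynomial-time learner attains excess risk $c\sigma\min\{1,\sqrt{d^{1-\eta}\rho}\}$, unless $\mathrm{NP}=\mathrm{RP}$. This determines the polynomial-time minimax rate up to an arbitrarily small power of $d$. The statement includes $\epsilon=0$, so high confidence is hard by itself.
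\item We prove the same bound without any complexity assumption for learners that solve fewer than $\exp(d^c)$ convex programs over $K$. This covers projected SGD and iterative reweighting, with any truncation function. Under the bounded-variance assumption of~\cite{bjl}, it also holds for first-order methods on smooth unconstrained problems.
\item When $K$ is an ellipsoid, we attain the first rate in~\eqref{eq:rates} in polynomial time. No Lipschitz, smoothness or gradient moment assumption is needed.
\end{itemize}

\section{Related Work}
Estimators in which the complexity and confidence terms add have been built from Catoni's truncation~\cite{catoni,ac} and from median-of-means tournaments~\cite{lm,ll}. For general losses they are defined by non-convex or min-max problems. Splitting goes back to Nemirovsky and Yudin~\cite{ny} and was developed for heavy tails in~\cite{hs,minsker}. It is efficient, but it multiplies the two terms.

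For mean estimation in Euclidean norm, this loss can be avoided in polynomial time, both with outliers~\cite{dkk,lrv} and with heavy tails~\cite{hopkins,dkp}. These algorithms extend to linear regression~\cite{pjl} and, by estimating gradients, to convex optimization~\cite{prasad,sever,gao}. Recent high-probability rates for non-smooth problems appear in~\cite{zhang}. These guarantees assume Euclidean moment bounds on inputs or gradients. Theorem~\ref{thm:ball} needs only a moment bound on loss values. Theorem~\ref{thm:main} shows that no such result exists for general convex domains.

Several classical robust estimators are NP-hard to compute~\cite{bernholt}, but this does not exclude other estimators with the same guarantee. Barriers that apply more broadly use statistical queries~\cite{dks}, small-set expansion~\cite{hm,hl}, or variants of planted clique~\cite{bb}. For heavy tails without corruption, \cite{chkrt} gives low-degree evidence of a barrier for a class of covariance estimators. Chen and Cherapanamjeri~\cite{cc} find a factor $\sqrt d$ for affine-equivariant mean estimators, which is a statistical obstruction. Blanc et al.~\cite{blanc} derive sample--time tradeoffs for PAC learning from worst-case hardness. We know of no earlier result showing that the dependence on confidence given by splitting is optimal among efficient algorithms.

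Our proofs borrow several ideas. Hiding a far point of a convex body from an oracle is classical~\cite{bf,brieden}. Encoding an NP witness with a list-decodable code appears in~\cite{ks}. Our code is an extractor code~\cite{tz} built from the Parvaresh--Vardy code~\cite{pv}, and the algebraic part of its analysis follows~\cite{guv}. The main new ingredient is Lemma~\ref{lem:tail}, which makes the hidden point compatible with the moment assumption when only about $1/d$ of the examples are outliers. It is in the spirit of rectangle bounds for set disjointness~\cite{razborov,klauck}. Theorem~\ref{thm:ball} combines the local norms of a barrier, as used in~\cite{ahr}, with gradient estimation on a grid, as in~\cite{gao}.

\section{Convex Learning under a Moment Assumption}
\subsection{Preliminaries and Notations}
We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The domain $K\subset\R^d$, with $d\ge2$, is compact and convex. It contains a known ball of radius $r$ and lies in the concentric ball of radius $d^3r$. A \emph{problem} consists of a domain, a loss and a distribution satisfying the following.

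\begin{ass}\label{ass}
For every $z$, the function $\ell(\cdot;z):\R^d\to[0,\infty)$ is convex. For every $w\in K$, $\E[\ell(w;Z)^2]\le\sigma^2$.
\end{ass}

This is Assumption~1 of~\cite{xu} for convex losses. It implies that every point of $K$ has excess risk at most $\sigma$.

The sample consists of $n$ independent examples, of which an adversary who sees them all may replace at most $\epsilon n$. We allow $\epsilon=0$. The learner knows $\sigma$, $\epsilon$ and $\delta\in(0,1/4]$. We set
\[
\rho=\epsilon+\frac{\log(1/\delta)}{n},\qquad \xi=\sqrt{\rho+\frac{d\log(nd)}{n}}.
\]

\begin{definition}
A learner \emph{attains} $\Delta$ on a family of problems if, for every problem in the family and every adversary, with probability at least $1-\delta$ it outputs $\widehat w\in K$ with $P(\widehat w)-P(w_*)\le\Delta$.
\end{definition}

Our algorithms use a separation oracle for $K$, and values and subgradients of the losses. Their running time counts oracle calls and arithmetic operations. Our lower bounds allow two stronger kinds of access.

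\smallskip\noindent{\bf Black-box learners} have unlimited computing power and see the sampled losses in full. They access $K$ through an oracle that takes any convex function $\psi:\R^d\to\R$ and returns some minimizer of $\psi$ over $K$. A projection, a separation query, a proximal step, or a weighted convex empirical risk minimization costs one call.

\smallskip\noindent{\bf White-box learners} are randomized polynomial-time algorithms. They receive the sample and a description of $K$, from which a fixed polynomial-time algorithm solves separation and linear optimization over $K$.

\subsection{Excess Risk Bounds of Truncation and of Splitting}
We first make~\eqref{eq:rates} precise. Both arguments are standard, and we include them because we assume no Lipschitz condition. Let $\phi_\alpha$ satisfy
\[
(t-t^2/\alpha)_+\le\phi_\alpha(t)\le\min\{t,\alpha\}\qquad(t\ge0).
\]
Examples are $\min\{t,\alpha\}$ and the cubic truncation in Example~3 of~\cite{xu}. Translate the center of $K$ to the origin, and let $\cG=K\cap\frac{r}{nd^2}\mathbb Z^d$.

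\begin{prop}\label{prop:erm}
Under Assumption~\ref{ass}, a minimizer of $\widehat P_\alpha$ over $\cG$, with $\alpha=\sigma/\xi$, attains $O(\sigma\xi)$.
\end{prop}

\begin{prop}\label{prop:split}
Under Assumption~\ref{ass}, splitting attains $O(\sigma\sqrt{d\rho\log(nd)})$ in time $\mathrm{poly}(n,d)$.
\end{prop}

\subsection{Lower Bounds for Efficient Learning}
The main result says that the dependence on $d$ in Proposition~\ref{prop:split} cannot be improved by an efficient algorithm.

\begin{thm}\label{thm:main}
For every $\eta\in(0,1]$ there are $c>0$ and $d_0$ with the following property. For all $d\ge d_0$ and all $n,\epsilon,\delta,\sigma$, there is a finite family of problems with loss $\ell(w;x)=(x^\top w)_+$, satisfying Assumption~\ref{ass}, such that the following holds for
\[
\Delta=c\,\sigma\min\Big\{1,\sqrt{d^{1-\eta}\rho}\Big\}.
\]
\begin{enumerate}
\item[(a)] Every black-box learner that attains $\Delta$ on the family makes at least $\exp(d^c)$ oracle calls in the worst case.
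\item[(b)] The domains are rational polytopes with white-box descriptions of length $O(d)$. Let $\sigma=1$, and let $n\le\mathrm{poly}(d)$, $\epsilon$ and $\delta$ be rational numbers computable from $d$ in time $\mathrm{poly}(d)$. If a white-box learner attains $\Delta$ on these families for all large $d$, then $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{thm}

\noindent{\bf Remark.} Two cases show the size of the gap. First take $\epsilon=0$ and $\delta=e^{-d}$. The truncated minimizer reaches excess risk $c\sigma$ from $O(d\log d)$ examples, while an efficient learner needs more than $d^{2-\eta}$. Next take $\epsilon=d^{\eta-1}$, with $\eta<1$. Given enough examples, the truncated minimizer has excess risk $O(\sigma d^{(\eta-1)/2})$, while an efficient learner cannot reach $c\sigma$. In this second case, bounding any fixed number of further moments of the loss does not help; see the end of Appendix~\ref{app:main}.

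\smallskip
Brownlees et al.~\cite{bjl} bound the variance of the loss instead of its second moment. Under that assumption the constraint set can be removed.

\begin{cor}\label{cor}
Consider nonnegative smooth convex losses on $\R^d$ with $\operatorname{Var}\ell(w;Z)\le\sigma^2$ for every $w$. For every $\eta\in(0,1]$ there is $c>0$ such that, for large $d$, any algorithm that accesses the losses through values and gradients and attains $c\sigma\min\{1,\sqrt{d^{1-\eta}\rho}\}$ needs $\exp(d^c)$ evaluations. This holds both without a constraint and over a Euclidean ball.
\end{cor}

\subsection{Attaining the Rate of Truncation on Ellipsoids by Gradient Descent}
Assumption~\ref{ass} is invariant under affine maps, so a known ellipsoid may be taken to be the unit ball. Let $\Phi(u)=-\log(1-\|u\|^2)$ and $H_u=\nabla^2\Phi(u)$. At an interior point $u$, let $g(u;z)$ be the subgradient returned for $\ell(\cdot;z)$. Apply a robust mean estimator to the vectors $H_u^{-1/2}g(u;z_i)$, and multiply the result by $H_u^{1/2}$ to get $\widehat g(u)$. The update is
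\begin{equation}\label{eq:gd}
w_{t+1}=\Pi_W\big(w_t-\tau[\widehat g(u_t)+\mu\nabla\Phi(u_t)]\big),\qquad w_1=0.
\end{equation}
Here $\Pi_W$ projects onto the ball $W$ of radius $1-n^{-1/2}$, and $u_t$ is obtained by rounding each coordinate of $w_t$ toward zero to a multiple of $1/(n\sqrt d)$.

\begin{thm}\label{thm:ball}
Let $K$ be an ellipsoid and let Assumption~\ref{ass} hold. For a suitable step size $\tau$ and $\mu=\Theta(\sigma\xi)$, the average of $u_1,\dots,u_{n^2}$ attains $O(\sigma\xi)$. The running time is $\mathrm{poly}(n,d)$.
\end{thm}

\noindent{\bf Remark.} At distance $\lambda$ from the boundary, Assumption~\ref{ass} bounds the directional second moments of the gradient only by $O(\sigma^2/\lambda^2)$. Applying the bounds of~\cite{gao} on a smaller ball thus gives about $\sigma(\lambda+\xi/\lambda)$, which is at least $\sigma\sqrt\xi$. The barrier term in~\eqref{eq:gd} absorbs the large estimation error near the boundary. By Theorem~\ref{thm:main} the ellipsoid cannot be replaced by a general convex body. By Corollary~\ref{cor} the second moment cannot be replaced by the variance.

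\section{The Hard Problems}\label{sec:hard}
Each hard domain is a fixed polytope with one extra vertex, which encodes the satisfying assignment of a formula. That vertex has nearly zero risk, and all points of the fixed polytope have large risk. About $1/d$ of the examples suffice to make the sample independent of the vertex. The difficulty lies in the fixed polytope: it must be large enough to hide the vertex and small enough to satisfy Assumption~\ref{ass}.

\smallskip\noindent{\bf Parameters.} Put $k=\lceil3/\eta\rceil$ and $\gamma=1/(4k)$. Throughout, $d$ is sufficiently large in terms of $k$. Let $N=q^2$ be the largest power of $4$ with $N^{k(k+1)}\le d$, and let $A=N^k$. A \emph{cell} is a pair of a position, out of $N$, and a symbol, out of $A$. Let $\cE$ be the set of cells. A \emph{word} is a set of $N$ cells, one at each position. Since $|\cE^k|=N^{k(k+1)}$, we regard $\R^{\cE^k}$ as a coordinate subspace of $\R^d$.

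\begin{lemma}\label{lem:code}
There are $m\ge d^{\Omega_k(1)}$, with $m\le q$, and words $S_f$ for $f\in\{0,1\}^m$, each computable in time $\mathrm{poly}(d)$, with the following property. For every $T\subseteq\cE$ with $|T|\le\frac\gamma2|\cE|$, at most $d$ strings $f$ satisfy $|S_f\cap T|>\gamma N$. These strings can be listed in time $\mathrm{poly}(d)$.
\end{lemma}

\noindent{\bf The domain.} A \emph{line in direction $j$} is a subset of $\cE^k$ obtained by fixing all coordinates except the $j$th. We identify it with $\cE$ through its free coordinate. Let $C$ be the polytope of probability vectors $w$ on $\cE^k$ such that
\begin{equation}\label{eq:C}
w(T)\le\gamma\,w(L)\qquad\text{for every line $L$ and every $T\subseteq L$ with }|T|\le\tfrac\gamma2|L|.
\end{equation}
It contains the uniform distribution. Let $v_f$ be the uniform distribution on $S_f^k$. The next lemma says that a linear function detects very few of these points.

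\begin{lemma}\label{lem:hide}
For every $b\in\R^d$, at most $d^2$ strings $f$ satisfy $b^\top v_f>\max_{w\in C}b^\top w$. For rational $b$, they can be listed in polynomial time.
\end{lemma}

\noindent{\bf The inputs.} Let $I=(I_1,\dots,I_k)$ consist of independent uniformly random words. Put $\chi_j(e)=A\cdot\mathbf 1[e\in I_j]$, which has mean one. For $\mathbf e=(e_1,\dots,e_k)\in\cE^k$, define
\begin{equation}\label{eq:x}
x_I(\mathbf e)=\Big(1-\frac1{2k}\Big)\sum_{j=1}^k\prod_{i\ne j}\chi_i(e_i)\;-\;(k-1)\prod_{i=1}^k\chi_i(e_i).
\end{equation}
The other coordinates of $x_I\in\R^d$ are zero. By independence and the choice of $N$,
\begin{equation}\label{eq:mean}
\E[x_I(\mathbf e)]=\tfrac12,\qquad \|x_I\|_\infty\le kA^k\le d.
\end{equation}
Call $I$ \emph{exceptional for $f$} if at least $k-1$ of its words meet $S_f$. A random word meets $S_f$ with probability at most $N/A$, and each product in~\eqref{eq:x} involves at least $k-1$ words. Hence
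\begin{equation}\label{eq:exc}
\Pr(I\text{ is exceptional for }f)\le\beta:=kN^{-(k-1)^2},\qquad x_I^\top v_f=0\ \text{ for all other }I.
\end{equation}
So the whole mean of $x_I^\top v_f$ comes from a rare event, of probability at most about $d^{-1+3/k}$. Inside $C$, in contrast, large positive values essentially never occur.

\begin{lemma}\label{lem:tail}
Let $B=(16k)^k+k$. For every $w\in C$, $\Pr(x_I^\top w>B)\le e^{-q}$.
\end{lemma}

\noindent{\bf Remark.} The reason is a counting argument. Condition $I$ on an event that is not too rare. A typical extra factor $\chi_j$ then barely decreases the conditional mean of a product. If the full product has a large conditional mean, one of its $k$ factors must be atypical. It is therefore matched with at most $k-1$ of the shorter products in~\eqref{eq:x}, and the negative term cancels them. Large negative values of $x_I^\top w$ can occur, but the hinge loss ignores them.

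\section{Conclusions}
Under a second moment bound on a convex loss, truncation improves on sample splitting by up to a factor $\sqrt d$. For general convex domains, essentially none of this improvement is available in polynomial time. For ellipsoids, all of it is. The lower bound is a worst-case statement about learners that output a point of the domain, and the hard polytopes are given by an algorithm. We do not know whether the same gap occurs for polytopes given by polynomially many inequalities, or which domains besides ellipsoids have no gap.

\appendix
\section{Properties of the Hard Problems}

\subsection{Proof of Lemma~\ref{lem:code}}
Let $\F$ be the field with $q$ elements, and put
\[
s=2k,\qquad h=\lceil q^{1-1/(2s+4)}\rceil,\qquad m=\lceil q^{1/(4s+8)}\rceil.
\]
Positions are pairs $(a,y)\in\F^2$, and symbols are elements of $\F^s$. Fix an irreducible $\Gamma\in\F[Y]$ of degree $m$. In characteristic two, irreducible polynomials can be constructed and roots can be found in deterministic polynomial time~\cite{shoup,berlekamp}.

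Regard $f\in\{0,1\}^m$ as a polynomial of degree less than $m$. Put $f_i=f^{h^i}\bmod\Gamma$ and $z_f(a)=(f_0(a),\dots,f_s(a))$. For $z=(z_0,\dots,z_s)\in\F^{s+1}$, let $M_y(z)=(z_i-y^iz_0)_{i=1}^s$. The word $S_f$ has symbol $M_y(z_f(a))$ at position $(a,y)$.

\smallskip\noindent\emph{Step 1: reduction to a sparse set.} Given $T$, define
\[
\psi_{a,y}(z)=\mathbf 1\big[((a,y),M_y(z))\in T\big],\qquad \psi_a=\frac1q\sum_y\psi_{a,y}.
\]
Let $\nu_a$ be the mean of $\psi_a(z)$ for uniform $z$. Each $M_y$ is linear and onto, so the average of $\nu_a$ over $a$ is $|T|/|\cE|\le\gamma/2$.

The function $\psi_{a,y}$ is invariant under translation by multiples of $(1,y,\dots,y^s)$. Its Fourier coefficient at $\zeta\in\F^{s+1}$ therefore vanishes unless $\sum_i\zeta_iy^i=0$. For $\zeta\ne0$ this equation has at most $s$ solutions $y$. By Cauchy--Schwarz,
\[
|\widehat\psi_a(\zeta)|^2\le\frac sq\cdot\frac1q\sum_y|\widehat\psi_{a,y}(\zeta)|^2 .
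\]
Summing over $\zeta\ne0$ and using Parseval's identity gives $\operatorname{Var}\psi_a\le s/q$. By Chebyshev's inequality, the set
\[
T'=\{(a,z):\psi_a(z)>\nu_a+\gamma/4\}
\]
has at most $16s\gamma^{-2}q^{s+1}$ elements. If $|S_f\cap T|>\gamma N$, then the average of $\psi_a(z_f(a))$ over $a$ exceeds $\gamma$. Hence $(a,z_f(a))\in T'$ for more than $\gamma q/4$ values of $a$.

\smallskip\noindent\emph{Step 2: interpolation.} We have $h^{s+2}\ge q^{s+3/2}>|T'|$. Linear algebra thus gives a nonzero polynomial $Q(Y,Y_0,\dots,Y_s)$, of degree less than $h$ in each variable, that vanishes on $T'$. For $f$ as above, the polynomial $Q(Y,f_0(Y),\dots,f_s(Y))$ has more than $\gamma q/4$ roots. Its degree is at most $(s+1)mh\le\gamma q/4$, so it is zero.

Divide $Q$ by the largest power of $\Gamma(Y)$ that divides it. This preserves the last identity. Then $f$, as an element of the field $\F[Y]/(\Gamma)$, is a root of
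\[
Q^*(X)=Q(Y,X,X^h,\dots,X^{h^s})\bmod\Gamma.
\]
Distinct monomials in $Y_0,\dots,Y_s$ become distinct powers of $X$, so $Q^*\ne0$. Its degree is less than $h^{s+1}\le d$. Finding its roots and testing each one gives the list. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}
By linear programming duality, there is a set of at most $d$ constraints from~\eqref{eq:C} such that every probability vector $v$ satisfying them has $b^\top v\le\max_{w\in C}b^\top w$. Each $v_f$ in question must violate one of these constraints, say the one for $T\subseteq L$. Then $v_f(L)>0$ and
\[
\frac{|S_f\cap T|}N=\frac{v_f(T)}{v_f(L)}>\gamma.
\]
By Lemma~\ref{lem:code}, each constraint accounts for at most $d$ strings, and they can be listed.

It remains to find the constraints. Separation for $C$ takes polynomial time, by sorting the entries on each line. We use the following results of~\cite[Sections~6.4 and~6.5]{gls}, which hold for rational polytopes whose facets, or vertices, have polynomial encoding length:
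\begin{itemize}
\item exact separation and linear optimization are polynomial-time equivalent;
\item a basic optimal dual solution, supported on inequalities returned by the separation algorithm, can be found in polynomial time.
\end{itemize}
The support of this dual solution gives the required constraints. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}
Let $\mathcal A$ be any event, depending on $I$, with $\Pr(\mathcal A)\ge e^{-q}$. We show that $\E[x_I^\top w\mid\mathcal A]\le B$. The lemma follows, since otherwise $\mathcal A=\{x_I^\top w>B\}$ would give a contradiction.

For $J\subseteq[k]=\{1,\dots,k\}$, define
\[
G_J(\mathbf e)=\E\Big[\prod_{i\in J}\chi_i(e_i)\,\Big|\,\mathcal A\Big].
\]
Write $G=G_{[k]}$ and $G_{-j}=G_{[k]\setminus\{j\}}$, and note that $G_\emptyset=1$. Call $j$ a \emph{jump} of $\mathbf e$ if $G_{[j]}(\mathbf e)>16k\,G_{[j-1]}(\mathbf e)$. If $\mathbf e$ has no jump, then $G(\mathbf e)\le(16k)^k$. Hence, for every $\mathbf e$,
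\begin{equation}\label{eq:count}
\sum_{j=1}^kG(\mathbf e)\,\mathbf 1[j\text{ is not a jump of }\mathbf e]\le(k-1)G(\mathbf e)+(16k)^k.
\end{equation}

Fix a line $L$ in direction $j$. The functions $G_{-j}$ and $G_{[j-1]}$ are constant on $L$. Suppose first that $G_{-j}\ge1$ on $L$. We show that two subsets of $L$ are small.

Let $T_1\subseteq L$ be the set where $j$ is a jump. The average of $\chi_j$ over $\cE$ is one for every word, so the average of $G_{[j]}$ over $L$ is $G_{[j-1]}$. By Markov's inequality, $|T_1|\le|L|/(16k)=\gamma|L|/4$.

Let $T_2\subseteq L$ be the set where $G<(1-\gamma)G_{-j}$. Let $\mathcal D$ be the event that $e_i\in I_i$ for all $i\ne j$, where the $e_i$ are the fixed coordinates of $L$. Bayes' rule gives
\[
G_{-j}=\frac{\Pr(\mathcal A\mid\mathcal D)}{\Pr(\mathcal A)},\qquad
\frac{G(\mathbf e)}{G_{-j}}=A\Pr(e_j\in I_j\mid\mathcal A\cap\mathcal D).
\]
In particular, $\Pr(\mathcal A\mid\mathcal D)\ge e^{-q}$. Put $U=|I_j\cap T_2|$ and $u=|T_2|/A$. Given $\mathcal D$, the word $I_j$ is uniform, so $U$ is a sum of independent Bernoulli variables with total mean $u$. The second identity gives $\E[U\mid\mathcal A\cap\mathcal D]\le(1-\gamma)u$. By Jensen's inequality,
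\[
e^{-q}e^{-\gamma(1-\gamma)u}\le\E[e^{-\gamma U}\mid\mathcal D]\le e^{-(1-e^{-\gamma})u}\le e^{-(\gamma-\gamma^2/2)u}.
\]
Thus $u\le2q/\gamma^2$. Since $|L|=q^2A$, we get $|T_2|\le\gamma|L|/4$ for large $d$.

Constraint~\eqref{eq:C} now applies to $T_1\cup T_2$. The rest of $L$ therefore has $w$-mass at least $(1-\gamma)w(L)$, and
\[
\sum_{\mathbf e\in L}w(\mathbf e)G(\mathbf e)\,\mathbf 1[j\text{ is not a jump of }\mathbf e]\ge\big((1-\gamma)^2G_{-j}-1\big)\,w(L).
\]
This inequality also holds when $G_{-j}<1$, because its right side is then at most zero. Sum it over all lines in all $k$ directions, and use~\eqref{eq:count}:
\[
(1-\gamma)^2\sum_{j=1}^kG_{-j}^\top w-k\le(k-1)\,G^\top w+(16k)^k .
\]
Since $(1-\gamma)^2\ge1-\frac1{2k}$, definition~\eqref{eq:x} gives $\E[x_I^\top w\mid\mathcal A]\le B$. \qed

\section{Proof of Proposition~\ref{prop:erm}}
We have $\log|\cG|=O(d\log(nd))$. Put $\lambda=1/(nd)$. Let $O=\{b:\|b\|_1\le r\}\subseteq K$, and let $V$ be its set of $2d$ vertices. For every nonnegative convex function $F$, every $w\in K$ and every $b\in O$,
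\begin{equation}\label{eq:round}
F((1-\lambda)w+\lambda b)\le F(w)+\lambda\sum_{v\in V}F(v).
\end{equation}
Let $[w]$ be a point of $\frac r{nd^2}\mathbb Z^d$ nearest to $(1-\lambda)w$. It has the form $(1-\lambda)w+\lambda b$ with $b\in O$, so it lies in $\cG$. In particular, $P([w_*])\le P(w_*)+2\sigma/n$.

For $u\in\cG$, the variable $\phi_\alpha(\ell(u;Z))$ lies in $[0,\alpha]$ and has second moment at most $\sigma^2$. Its mean is within $\sigma^2/\alpha$ of $P(u)$. The adversary changes $\widehat P_\alpha(u)$ by at most $\epsilon\alpha$. Put $H=\log(4|\cG|/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:unif}
\max_{u\in\cG}|\widehat P_\alpha(u)-P(u)|\le\sigma\sqrt{\frac{2H}n}+\frac{\alpha H}n+\epsilon\alpha+\frac{\sigma^2}\alpha=O(\sigma\xi).
\end{equation}
Comparing the minimizer with $[w_*]$ completes the proof. \qed

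\section{Proof of Proposition~\ref{prop:split}}
Let $J=\lceil8(\epsilon n+\log(2/\delta))\rceil=O(n\rho)$. If $J>n$, the claim is trivial. Otherwise form $J$ disjoint blocks of size $n'=\lfloor n/J\rfloor$. Call a block \emph{good} if its empirical risk $F$, before corruption, satisfies
\begin{gather*}
F(w_*)\le P(w_*)+\frac{4\sigma}{\sqrt{n'}},\qquad \lambda\sum_{v\in V}F(v)\le\frac{32\sigma}n,\\
P(u)\le F(u)+\sigma\sqrt{2\log(8|\cG|)/n'}\quad\text{for all }u\in\cG.
\end{gather*}
The first two conditions each fail with probability at most $1/16$, by the inequalities of Chebyshev and Markov. For the third, the bound $e^{-t}\le1-t+t^2/2$ for $t\ge0$ and Chernoff's method give $\Pr(F(u)\le P(u)-t)\le e^{-n't^2/(2\sigma^2)}$. So the third condition fails with probability at most $1/8$.

By Hoeffding's inequality, at least $J/2>\epsilon n$ blocks are good with probability at least $1-\delta/2$. In that case, some good block is untouched by the adversary.

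On each block, run the ellipsoid method for $O(d^2\log(nd))$ steps, and keep the feasible center $w$ of least empirical risk. The final ellipsoid has smaller volume than $(1-\lambda)w_*+\lambda O\subseteq K$. Unless an exact minimizer was found, some point of this set was therefore removed by a subgradient cut, and $F(w)$ is at most the value of $F$ at that point. On an untouched good block, two applications of~\eqref{eq:round} give $F([w])\le F(w_*)+64\sigma/n$. Hence
\[
P([w])-P(w_*)=O\Big(\sigma\sqrt{d\log(nd)/n'}\Big)=O\Big(\sigma\sqrt{d\rho\log(nd)}\Big).
\]
Among the $J$ rounded candidates, output one minimizing $\widehat P_\alpha$. By~\eqref{eq:unif} this costs a further $O(\sigma\xi)$. Since $\rho\ge1/n$, this is within the claimed bound. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use the notation of Section~\ref{sec:hard}.

\subsection{The family}
Let $D=[-r,r]^d$ with $r=1/(8d^2)$. Define
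\[
K_0=C+D,\qquad K_f=\conv(C\cup\{v_f\})+D .
\]
These sets contain the ball of radius $r$ around the uniform distribution on $\cE^k$, and lie in the concentric ball of radius $2\le d^3r$. By~\eqref{eq:mean}, adding a point of $D$ changes $x_I^\top w$ by at most $1/8$. Put
\[
\kappa=\max\Big\{\epsilon n,\frac{\log(1/\delta)}{4\log d}\Big\},\qquad p_*=\min\Big\{1,\frac{\kappa}{8n\beta}\Big\}.
\]
Let $p$ be a power of $1/4$ in $[p_*/8,p_*]$, and let $\Lambda=\sigma/((B+2)\sqrt p)$. We have
\[
\frac\kappa n\ge\frac{\rho}{8\log d},\qquad N^{(k-1)^2}\ge4^{-k(k+1)}\,d\,N^{1-3k},\qquad N^{3k}\le d^{\eta}.
\]
For large $d$, the spare factor $N$ absorbs the constants and $\log d$, so
\begin{equation}\label{eq:p}
p\ge\tfrac18\min\{1,d^{1-\eta}\rho\}.
\end{equation}

The \emph{null distribution} $\mathbb Q$ draws a uniform $I$ with probability $p$, and a blank otherwise. The input is $x=\Lambda x_I$ for a draw $I$, and $x=0$ for a blank. The distribution $\mathbb D_f$ is obtained from $\mathbb Q$ by turning each draw that is exceptional for $f$ into a blank with probability $1-d^{-2}$. The family consists of the problems $(K_f,\mathbb D_f)$ for $f\in\{0,1\}^m$.

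\smallskip\noindent\emph{Assumption~\ref{ass} holds.} For $w\in C$, Lemma~\ref{lem:tail} and~\eqref{eq:mean} give
\[
\E[(x_I^\top w)_+^2]\le B^2+d^2e^{-q}\le(B+1)^2.
\]
Under $\mathbb D_f$, the $L_2$ norm of the loss is therefore at most $\Lambda\sqrt p\,(B+1)$ on $C$. At $v_f$ only exceptional draws contribute, and the $L_2$ norm is at most $\Lambda\sqrt{pd^{-2}}\,d=\Lambda\sqrt p$. This norm is convex in $w$, so on $K_f$ it is at most $\Lambda\sqrt p\,(B+2)=\sigma$.

\smallskip\noindent\emph{Every point of $K_0$ is bad.} Let $w\in K_0$. By~\eqref{eq:mean}, $\E[(x_I^\top w)_+]\ge\E[x_I^\top w]\ge3/8$. By Cauchy--Schwarz and~\eqref{eq:exc}, exceptional draws contribute at most $(B+2)\sqrt\beta$ to the left side. On the other hand, $P(v_f)\le\Lambda p/d$. For large $d$,
\[
P(w)-P(v_f)\ge\Lambda p\Big(\frac38-(B+2)\sqrt\beta-\frac1d\Big)>\frac{\Lambda p}4=\frac{\sigma\sqrt p}{4(B+2)}.
\]
By~\eqref{eq:p}, the right side is at least $\Delta$ if $c\le1/(12(B+2))$. A successful learner must therefore output a point of $K_f\setminus K_0$.

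\subsection{Replacing the data by null data}
\begin{lemma}\label{lem:null}
Suppose that a learner attains $\Delta$ on $(K_f,\mathbb D_f)$. Given the domain $K_f$ and a sample from $\mathbb Q^n$, it outputs a point of $K_f\setminus K_0$ with probability at least $3/8$.
\end{lemma}

\begin{proof}
Let $R$ be the number of exceptional draws in the null sample. Its mean is at most $np\beta\le\kappa/8$, so $\Pr(R>\kappa)\le1/8$.

Suppose that $\kappa=\epsilon n$. The definition of $\mathbb D_f$ couples a clean sample with a null sample that differs from it in at most $R$ places. An adversary can draw the null sample from its conditional law given the clean one, and substitute it whenever $R\le\kappa$. The learner thus fails on null data with probability at most $\delta+1/8$.

Otherwise $\kappa=\log(1/\delta)/(4\log d)$, and we use no adversary. For every sample $\mathbf z$ with $R\le\kappa$,
\[
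\mathbb D_f^n(\mathbf z)\ge d^{-2\kappa}\,\mathbb Q^n(\mathbf z)=\sqrt\delta\;\mathbb Q^n(\mathbf z).
\]
The failure probability under $\mathbb D_f^n$ is at most $\delta$. Under $\mathbb Q^n$ it is therefore at most $\sqrt\delta+1/8\le5/8$.
\end{proof}

\subsection{Part (a)}
Fix a minimization oracle for $K_0$. Let the oracle for $K_f$ give the same answer whenever that answer is valid for $K_f$.

Suppose that the $K_0$ oracle answers $u$ to a query $\psi$. By optimality, there is $b\in-\partial\psi(u)$ with $b^\top w\le b^\top u$ for all $w\in K_0$. If $b^\top v_f\le\max_{w\in C}b^\top w$, the same inequality holds on $K_f$, so $u$ also minimizes $\psi$ over $K_f$. By Lemma~\ref{lem:hide}, the two oracles disagree on a given query for at most $d^2$ strings $f$.

Consider a learner that makes at most $t$ calls. Fix its coins and a null sample; neither depends on $f$. Run it with the $K_0$ oracle for at most $t$ calls, and add one call that projects its output onto the domain. For all but $(t+1)d^2$ strings $f$, the run with $K_f$ is identical. For these $f$, the output has the same projection onto $K_f$ and $K_0$, so it is not in $K_f\setminus K_0$. Averaging over $f$, the coins and the sample, Lemma~\ref{lem:null} gives
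\[
\frac38\le\frac{(t+1)d^2}{2^m}.
\]
Since $m\ge d^{\Omega_k(1)}$, this proves (a) for small enough $c$.

\subsection{Part (b)}
A description consists of $d$ and a Boolean formula $\varphi$ of length at most $d$ in $m$ variables. It describes the rational polytope
\[
K_\varphi=\conv\big(C\cup\{v_f:\varphi(f)=1\}\big)+D.
\]
To maximize $b^\top w$ over $K_\varphi$, first maximize it over $C$. Then use Lemma~\ref{lem:hide} to list all $f$ for which $v_f$ does better, and evaluate $\varphi$ on each. Take the best admissible point and add a maximizer over $D$. This takes polynomial time, so by~\cite{gls} separation does too.

If $\varphi$ is unsatisfiable, then $K_\varphi=K_0$. If it has the unique satisfying assignment $f$, then $K_\varphi=K_f$, and we accept any such $\varphi$ as a description of $K_f$.

Suppose that a white-box learner attains $\Delta$. Given a formula, choose $d$ polynomially large in its length, so that $m$ is at least its number of variables. Extend it to $\varphi$ by forcing the extra variables to zero. Draw a sample from $\mathbb Q^n$. This takes polynomial time and requires no knowledge of a satisfying assignment. Run the learner for its time bound, and accept if it outputs a point of $K_\varphi\setminus K_0$. Membership in both sets can be checked in polynomial time.

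An unsatisfiable formula is never accepted. By Lemma~\ref{lem:null}, a uniquely satisfiable formula is accepted with probability at least $3/8$. By the theorem of Valiant and Vazirani~\cite{vv}, a polynomial-time test with these two properties implies $\mathrm{NP}=\mathrm{RP}$. \qed

\medskip\noindent{\bf Remark.} If $\epsilon\ge d^{\eta-1}$, we may take $\kappa=\epsilon n$ and $p=1$, and turn every exceptional draw into a blank. The proof then uses only the first case of Lemma~\ref{lem:null}. At each $w\in K_f$, the clean loss is at most $\sigma$ except with probability $e^{-q}$, and it never exceeds $\sigma d$. For any fixed $j$ and large $d$, its $L_j$ norm is therefore at most $2\sigma$.

\section{Proof of Corollary~\ref{cor}}
Take a problem from Theorem~\ref{thm:main}, with domain $K$. Let $G$ bound $\|x\|$ over the whole family. For $M>0$, define the nonnegative smooth convex loss
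\[
\widetilde\ell(w;x)=\min_{u\in K}\Big\{\ell(u;x)+\frac M2\|w-u\|^2\Big\}.
\]
One call to the minimization oracle gives its value and its gradient $M(w-u)$, where $u$ is the minimizer.

Let $\pi$ be the projection of $w$ onto $K$. For $u\in K$, we have $\|w-u\|^2\ge\|w-\pi\|^2+\|u-\pi\|^2$ and $\ell(u;x)\ge\ell(\pi;x)-G\|u-\pi\|$. Hence
\[
0\le\ell(\pi;x)+\frac M2\|w-\pi\|^2-\widetilde\ell(w;x)\le\frac{G^2}{2M}.
\]
Choose $M=G^2/\Delta$. Then $\operatorname{Var}\widetilde\ell(w;x)\le4\sigma^2$ for every $w\in\R^d$. The new risk $\widetilde P$ satisfies $P(\pi)\le\widetilde P(w)+\Delta/2$ and $\widetilde P(w_*)\le P(w_*)$.

Consider an algorithm that attains $\Delta/2$ for $\widetilde P$, either on $\R^d$ or on the ball of radius $2$ that contains every $K_f$. Following it by one projection gives a black-box learner that attains $\Delta$. Theorem~\ref{thm:main}(a) proves the claim after decreasing $c$. \qed

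\section{Proof of Theorem~\ref{thm:ball}}
We may assume that $\xi$ is smaller than an absolute constant, since otherwise the claim is trivial. We use the following result.

\begin{lemma}[\cite{dkp}]\label{lem:dkp}
There is a polynomial-time algorithm with the following guarantee. Suppose that $\epsilon+\log(1/\delta')/n$ is below an absolute constant. Given an $\epsilon$-corrupted sample of size $n$ from a distribution on $\R^d$ whose covariance has operator norm at most $s^2$, with probability at least $1-\delta'$ it estimates the mean with Euclidean error $O\big(s\sqrt{\epsilon+(d+\log(1/\delta'))/n}\big)$.
\end{lemma}

Let $K$ be the unit ball, let $\|u\|<1$, and write $\|h\|_u^2=h^\top H_uh$.

\begin{lemma}\label{lem:barrier}
If $\|h\|_u\le1$, then $u+h\in K$. If $u+h\in K$, then $\nabla\Phi(u)^\top h+\|h\|_u\le2$.
\end{lemma}

\begin{proof}
Put $a=\nabla\Phi(u)^\top h=2u^\top h/(1-\|u\|^2)$ and $b=\|h\|^2/(1-\|u\|^2)$. Then $\|h\|_u^2=a^2+2b$, and $u+h\in K$ exactly when $a+b\le1$. If $a^2+2b\le1$, then $a+b\le a+(1-a^2)/2\le1$. If $a+b\le1$, then $a\le1$ and $a^2+2b\le(1-a)^2+1\le(2-a)^2$.
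\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Let $g=g(u;Z)$ and $\|h\|_u\le1$. Since the loss is convex and nonnegative, $\pm g^\top h\le\ell(u\pm h;Z)$. Both points $u\pm h$ lie in $K$ by Lemma~\ref{lem:barrier}, so $\E[(g^\top h)^2]\le2\sigma^2$. Thus the covariance of $H_u^{-1/2}g$ has operator norm at most $2\sigma^2$.

There are at most $(1+2n\sqrt d)^d$ grid points in $W$. Apply Lemma~\ref{lem:dkp} at each of them and take a union bound. With probability at least $1-\delta$, for a suitable $\mu=\Theta(\sigma\xi)$,
\[
|(\widehat g(u)-\E[g(u;Z)])^\top h|\le\mu\|h\|_u\qquad\text{for all grid points $u\in W$ and all }h\in\R^d .
\]
Work on this event, and put $\widetilde g(u)=\widehat g(u)+\mu\nabla\Phi(u)$. For every $v\in K$, convexity and Lemma~\ref{lem:barrier} give
\begin{equation}\label{eq:sub}
\widetilde g(u)^\top(v-u)\le P(v)-P(u)+\mu\big(\|v-u\|_u+\nabla\Phi(u)^\top(v-u)\big)\le P(v)-P(u)+2\mu .
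\end{equation}

On $W$ we have $1-\|u\|^2\ge n^{-1/2}$. Hence $H_u$ has operator norm at most $6n$, and $\|\nabla\Phi(u)\|\le2\sqrt n$. It follows that $\|\widetilde g(u)\|\le G$ for a known $G=O(\sigma\sqrt n)$.

Take $T=n^2$ steps with $\tau=1/(Gn)$. Let $v=(1-n^{-1/2})w_*\in W$, so that $P(v)\le P(w_*)+\sigma/\sqrt n$. Projection onto $W$ does not increase the distance to $v$, so
\[
\|w_{t+1}-v\|^2\le\|w_t-v\|^2-2\tau\,\widetilde g(u_t)^\top(w_t-v)+\tau^2G^2 .
\]
Summing over $t$ gives $\frac1T\sum_t\widetilde g(u_t)^\top(w_t-v)\le G/n$. Also $\|u_t-w_t\|\le1/n$. By~\eqref{eq:sub} and convexity,
\[
P\Big(\frac1T\sum_{t=1}^Tu_t\Big)-P(w_*)\le2\mu+\frac{2G}n+\frac\sigma{\sqrt n}=O(\sigma\xi).\qedhere
\]
\end{proof}

\end{document}
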